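# The Dimension-Free Speed Limit of Multivariable Extremum Seeking with Distinct Delays, up to a Universal Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton-based extremum seeking with predictor feedback offers an assignable local convergence rate on quadratic maps. This paper determines the best global rate when the Hessian may vary between two known negative definite matrices and the input channels have distinct, known, constant delays. The answer is a number $\Lambda$ given by a small semidefinite program, whose data are the delays, rounded up to powers of two, and a delay-ordered Cholesky factor of the curvature uncertainty. An explicit controller using sufficiently frequent output samples attains every rate below $(\sqrt3/2)\Lambda$. Conversely, when each channel carries many inputs, no controller exceeds a universal multiple of $\Lambda$. This holds even with stochastic perturbations, exact Hessians, and a sampling frequency exponential in the number of inputs. For widely separated curvature bounds and widely separated delays, the ratio of the two bounds tends to one.

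## 1 Introduction

Extremum seeking control (ESC) steers the inputs of an unknown map to its optimizer from measurements of the output. When the inputs travel through different actuators, each reaches the map after its own delay.

Newton-based schemes [2, 3] make the local convergence rate independent of the Hessian. Oliveira, Krstić and Tsubakino [4] combined this idea with predictor feedback. Silva, Pellanda and Oliveira [1] proposed a stochastic version for distinct input delays, whose linearized average system converges at a rate chosen by the user. Other work treats quantitative tuning [5], exact convergence [6], prescribed-time convergence [7], unknown delays [8], and robustness on nonquadratic maps [9].

The assignable rate in [1] relies on a constant Hessian, which allows the gradient to be predicted across the delay. If the curvature varies, how fast can any controller be? Does the slowest channel set the pace, and do stochastic perturbations or Hessian estimates help?

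The closest results come from optimization. For condition number $\kappa$ and no delay, the triple momentum method [10] has contraction factor $1-\kappa^{-1/2}$, and Drori and Taylor [11] proved this optimal. For one common gradient delay there are a lower bound [12], accelerated methods [13, 14], and a synthesis procedure based on matrix inequalities [15]. Kovalev, Gasnikov and Malinovsky [16] separate the gradient counts of two blocks of variables. To our knowledge, the published results do not give the optimal rate for distinct delays and matrix curvature bounds.

In this paper we determine that rate, for known constant delays, up to an absolute factor. The factor does not depend on the number of channels, the delays or the curvature bounds. The controller works for any number of inputs. The converse is dimension-free in the usual sense of complexity theory: it applies once each channel carries sufficiently many inputs. That number does not grow with the time horizon.

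The formula shows two effects of distinct delays. A fast input can cancel the uncertain curvature seen by a slow one. On the other hand, channels whose delays lie in different octaves interfere, even when the curvature bounds are diagonal.

Several tools are borrowed. The stability proof uses a weighted Zames–Falb multiplier [17, 18] and the scattering transformation of teleoperation [19], and the controller extends [10]. The converse uses a smoothed maximum of affine functions, in the spirit of [11], hidden by a random rotation as in [20, 21]. The new steps are the multi-delay controller, a hard map that acts on all delay scales at once, and the duality that matches them.

**Notation:** Matrices carry the Frobenius inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. The operator norm is $\|\cdot\|$, and $\preceq$ is the semidefinite order. We write $a\asymp b$ if $a/b$ lies between two positive absolute constants. The constant $c$ may change from line to line.

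## 2 Multivariable Extremum Seeking with Distinct Delays and Uncertain Curvature

There are $n$ channels with known delays $D=(D_1,\dots,D_n)$, where $0<D_1\le\dots\le D_n$. Each channel carries $m$ scalar inputs, so $\theta\in\mathbb R^{n\times m}$ has one row per channel. The setting of [1] is $m=1$. The output is

$$y(t)=Q(\theta^D(t)),\qquad \theta^D_i(t)=\theta_i(t-D_i).\tag{1}$$

### 2.1 System and Signals

Fix known symmetric $n\times n$ matrices $0\prec M\prec L$. Let $\mathcal Q_m$ be the class of $C^1$ maps $Q$ for which

$$-Q(\theta)-\tfrac12\langle\theta,M\theta\rangle\quad\text{and}\quad Q(\theta)+\tfrac12\langle\theta,L\theta\rangle$$

are convex. For $m=1$ and $Q\in C^2$ this says $M\preceq-\nabla^2Q\preceq L$. Each such map has a unique maximizer $\theta^*$.

The output is sampled at times $0,1/\omega,2/\omega,\dots$, and $\theta(t)=0$ for $t<0$. A *controller* is any measurable rule that determines $\theta(t)$ from a random seed and the samples taken up to time $t$. It *attains the rate* $\lambda$ if

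$$\sup_{Q\in\mathcal Q_m,\ |\theta^*|\le1}\ \sup_{t\ge0}\ e^{2\lambda t}\,\mathbb E|\theta^D(t)-\theta^*|^2<\infty .$$

For the converse we give the controller more information. Each sample may reveal the germ of $Q$ at the applied input, including every derivative that exists there. A rate $\lambda$ is *excluded* if there is $m_0=m_0(M,L,D,\lambda)$ such that no such controller attains it whenever

$$m\ge m_0\log(2+\omega).\tag{2}$$

### 2.2 Delay-Ordered Coordinates and the Characteristic Rate

Factor the curvature uncertainty as $L-M=C^TC$ with $C$ upper triangular, and set

$$z(t)=C\theta^D(t),\qquad W=CM^{-1}C^T .$$

Then $Q\in\mathcal Q_m$ exactly when

$$F(z):=-Q(C^{-1}z)=\tfrac12\langle z,W^{-1}z\rangle+\psi(z),\tag{3}$$

with $\psi$ convex and $\nabla\psi$ 1-Lipschitz. Denote this class of functions $F$ by $\mathcal F$, and put $z^*=C\theta^*$.

Let $\tau_1<\dots<\tau_N$ be the distinct values of the delays. The rows with delay $\tau_k$ form *block* $k$. Both $C$ and $C^{-1}$ are upper triangular, so each row is combined only with rows that are decided no later. The delays are therefore equivalent to the following rule:

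> **(I)** Block $k$ of $z(t)$ depends only on the seed and the samples taken up to time $t-\tau_k$.

A controller can lengthen a delay by holding its commands back. Hence shortening the delays never makes the problem harder.

For $\kappa\in\mathbb R^N$, let $\operatorname{diag}(\kappa)$ be the $n\times n$ matrix equal to $\kappa_kI$ on block $k$. Define

$$\Phi(\lambda)=\min\Big\{\sum_{k=1}^N\kappa_k\sinh^2(\lambda\tau_k):\ \operatorname{diag}(\kappa)\succeq W\Big\}.\tag{4}$$

This function is continuous and increases from $0$ to $\infty$. Convexity of $\sinh$ gives

$$\Phi(b\lambda)\le b^2\Phi(\lambda),\qquad 0<b\le1.\tag{5}$$

The *characteristic rate* $\Lambda(D)$ is the unique solution of $\Phi(\lambda)=1$. We write $\bar D$ for the delays rounded up to integer powers of two. Thus $\Lambda(\bar D)$ treats all channels in one octave as a single block.

### 2.3 Delay Compensation via Momentum and Wave Variables

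Let $\gamma\ge1$ satisfy $L\succeq\gamma M$, which is equivalent to $W\succeq(\gamma-1)I$. Fix a rate

$$0<\lambda<\sqrt{1-\tfrac1{4\gamma}}\ \Lambda(D),\tag{6}$$

and let $\kappa$ attain the minimum in (4). Put

$$\Delta=\frac{nm+1}{\omega},\qquad d_k=\lceil\tau_k/\Delta\rceil+1,\qquad \rho=e^{-\lambda\Delta},\qquad\rho_k=\rho^{d_k}.$$

Since $d_k\Delta\le\tau_k+2\Delta$, (5) and (6) give $\omega_0$, independent of $m$, such that $\omega\ge\omega_0m$ implies

$$\alpha:=\sum_k\kappa_k\sinh^2(\lambda d_k\Delta)\le1-\frac1{4\gamma}.\tag{7}$$

Define the gains

$$\beta_k=\frac{\kappa_k\sinh^2(\lambda d_k\Delta)}{\alpha(1-\rho_k^2)},\qquad\text{so that}\qquad\sum_k\beta_k(1-\rho_k^2)=1.\tag{8}$$

With $B=\operatorname{diag}(\beta_k)$ and $R=\operatorname{diag}(\rho_k)$, set

$$P=B^{-1/2}WB^{-1/2}+I-R^2,\qquad\Theta=R^{-1}(P-I)(P+I)^{-1}.$$

Starting at the first sampling instant after $D_n$, divide time into frames $j=0,1,\dots$ of length $\Delta$. Before these frames $z(t)=0$. During frame $j$, the signal $z(t)$ takes the values

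$$z_j+a_jS_{j,i},\qquad i=0,\dots,nm,$$

for one sampling period each. Here $a_j>0$, $S_{j,0}=0$, and the other perturbations $S_{j,i}$ form an orthonormal basis of $\mathbb R^{n\times m}$. The basis may be fixed or drawn from the seed.

By (3), each output sample gives a measurement $\psi_{j,i}$ of $\psi$ at the applied point. The demodulated signal is

$$G_j=\frac1{a_j}\sum_{i=1}^{nm}(\psi_{j,i}-\psi_{j,0})S_{j,i}.\tag{9}$$

For a sequence $v_j\in\mathbb R^{n\times m}$, write $v_{j,k}$ for its block $k$, and $v_j^d$ for the matrix with blocks $v_{j-d_k,k}$. The feedback law is

$$\sum_{l=1}^N\beta_l\big(z_j-\rho_l^2z_{j-d_l}\big)=-2B^{1/2}Rw_j^d-BR^2G_j^d,\tag{10}$$

$$w_j=\Theta\big(Rw_j^d+B^{1/2}G_j\big),\tag{11}$$

with $z_j=w_j=G_j=0$ for $j<0$. Every channel uses momentum at all $N$ delays.

By induction, $z_{j,k}$ depends only on measurements from frames up to $j-d_k$. These end at least $\tau_k$ before frame $j$ starts. So (I) holds, and the command $\theta_i(t)=(C^{-1}z(t+D_i))_i$ is causal.

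## 3 Stability Analysis and Optimality

**Theorem 1.** *Consider the system (1) with $0\prec M\prec L$ and known constant positive delays.*

**(a)** *Let $\lambda$ satisfy (6), let $m\ge1$, and let $\omega\ge\omega_0m$. For every $Q\in\mathcal Q_m$ and every realization of the perturbations, the controller (9)–(11) with exact samples and $a_j=a\rho^{2j}$ gives*

$$|\theta^D(t)-\theta^*|\le c\,(|\theta^*|+a)\,e^{-\lambda t},\qquad t\ge0.\tag{12}$$

*If the samples have errors of size at most $\delta$ and $a_j=a$, then*

$$|\theta^D(t)-\theta^*|\le c\,|\theta^*|e^{-\lambda t}+c\,(a+\delta/a).\tag{13}$$

*The constant $c$ does not depend on $Q$, $a$ or $\delta$. In particular, after lengthening the delays to $\bar D$, every rate below $\frac{\sqrt3}2\Lambda(\bar D)$ is attained for sufficiently large $\omega/m$.*

**(b)** *There is an absolute constant $C_0$ such that every rate above $C_0\Lambda(\bar D)$ is excluded.*

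**(c)** *For each $\epsilon_0\in(0,1)$ there is $\Gamma$, depending only on $\epsilon_0$, with the following property. If $L\succeq\Gamma M$ and $\tau_{k+1}\ge\Gamma\tau_k$ for all $k<N$, then every rate below $(1-\epsilon_0)\Lambda(D)$ is attained as in (a), and every rate above $(1+\epsilon_0)\Lambda(D)$ is excluded.*

For large $m$, both sides of the theorem apply throughout the range $\omega_0m\le\omega\le e^{m/m_0}-2$. Sections 3.1–3.3 prove (a), and Sections 3.4–3.8 prove (b) and (c).

### 3.1 Equations of the Closed-Loop System

Put

$$G_*=\nabla\psi(z^*)=-W^{-1}z^*,\qquad w_*=\tfrac12R^{-1}(P-I)B^{1/2}G_*.$$

Then $Rw_*+B^{1/2}G_*=\frac12(P+I)B^{1/2}G_*$, so these constants satisfy (11). The right side of (10) becomes

$$-B^{1/2}(P-I+R^2)B^{1/2}G_*=-WG_*=z^*,$$

which equals its left side at $z_j\equiv z^*$, by (8). Define

$$\tilde z_j=z_j-z^*,\quad\tilde w_j=w_j-w_*,\quad g_j=\nabla\psi(z_j)-G_*,\quad e_j=G_j-\nabla\psi(z_j).$$

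The errors $\tilde z,\tilde w$ satisfy (10)–(11) with $G$ replaced by $g+e$.

We claim that $\|\Theta\|\le1$. Let $Y=R^2(I-R^2)^{-1}$, so that $R^{-2}=I+Y^{-1}$. The claim is equivalent to $(P-I)Y^{-1}(P-I)\preceq4P$, that is, to $\|Y^{-1/2}(P-I)P^{-1/2}\|\le2$. Taking the transpose, it is also equivalent to

$$P+P^{-1}-2I\preceq4Y.\tag{14}$$

Since $\sinh(\lambda d_k\Delta)=(1-\rho_k^2)/(2\rho_k)$, we have $B^{-1}\operatorname{diag}(\kappa)=4\alpha Y$. Hence $P\preceq4\alpha Y+I$.

By (8), $B^{-1}\succeq I-R^2$. Therefore $P\succeq\gamma(I-R^2)$, and $P^{-1}\preceq(I+Y)/\gamma$. Adding the two bounds gives

$$P+P^{-1}-2I\preceq(4\alpha+1/\gamma)Y,$$

and (7) proves (14).

### 3.2 Lyapunov–Krasovskii Functional

A convex function with 1-Lipschitz gradient satisfies [22, Theorem 2.1.5]

$$\psi(z')\ge\psi(z)+\langle\nabla\psi(z),z'-z\rangle+\tfrac12|\nabla\psi(z')-\nabla\psi(z)|^2.$$

Set $u_j=\tilde z_j-g_j$ and

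$$b_j=\psi(z_j)-\psi(z^*)-\langle G_*,\tilde z_j\rangle-\tfrac12|g_j|^2.$$

Taking $(z,z')=(z^*,z_j)$, $(z_j,z^*)$ and $(z_j,z_i)$ yields, respectively,

$$b_j\ge0,\qquad b_j\le\langle g_j,u_j\rangle,\qquad b_j-b_i\le\langle g_j,u_j-u_i\rangle.$$

Combine the last two inequalities, with $i=j-d_l$ and weights $1-\rho_l^2$ and $\rho_l^2$. Summing over $l$ gives

$$\sum_l\beta_l(b_j-\rho_l^2b_{j-d_l})\le\Big\langle g_j,\sum_l\beta_l(\tilde z_j-\rho_l^2\tilde z_{j-d_l})\Big\rangle-\sum_{l,k}\beta_l\langle g_{j,k},g_{j,k}-\rho_l^2g_{j-d_l,k}\rangle.$$

Let $q_j=R\tilde w_j^d+B^{1/2}g_j$. By (10), the first term on the right and the terms with $k=l$ add up to

$$|R\tilde w_j^d|^2-|q_j|^2-\langle g_j,BR^2e_j^d\rangle.$$

By Young's inequality, each term with $k\ne l$ contributes at most

$$-\tfrac12\beta_l\big(|g_{j,k}|^2-\rho_l^2|g_{j-d_l,k}|^2\big).$$

Now introduce the nonnegative quantities

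$$V_{j,l}=|\tilde w_{j,l}|^2+\beta_l\Big(b_j+\tfrac12\sum_{k\ne l}|g_{j,k}|^2\Big),\qquad E_j=\sum_l\sum_{i=j-d_l+1}^{j}\rho^{-2i}V_{i,l}.$$

We have $E_j-E_{j-1}=\rho^{-2j}\sum_l(V_{j,l}-\rho_l^2V_{j-d_l,l})$. The preceding estimates therefore give, for $j\ge0$,

$$E_j-E_{j-1}\le\rho^{-2j}\Big(|\tilde w_j|^2-|q_j|^2-\langle g_j,BR^2e_j^d\rangle\Big).\tag{15}$$

### 3.3 Convergence to the Extremum Point

Put $\epsilon_j=\rho^{-j}(|e_j|+|e_j^d|)$. By definition,

$$\rho^{-2j}|\tilde w_j|^2\le E_j,\qquad\rho^{-2j}|R\tilde w_j^d|^2\le E_{j-1}.$$

The first bound and (15) give $\rho^{-2j}|q_j|^2\le E_{j-1}+c\rho^{-j}|g_j|\epsilon_j$. The second gives $\rho^{-j}|g_j|\le c(\rho^{-j}|q_j|+\sqrt{E_{j-1}})$. Together they imply

$$\rho^{-j}(|q_j|+|g_j|)\le c\big(\sqrt{E_{j-1}}+\epsilon_j\big).\tag{16}$$

Since $\|\Theta\|\le1$, we also have $|\tilde w_j|\le|q_j|+c|e_j|$. Substituting this and (16) into (15) gives

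$$\sqrt{E_j}\le\sqrt{E_{j-1}}+c\,\epsilon_j.$$

The initial value $\sqrt{E_{-1}}$ and all errors with negative index are at most $c|z^*|$. Thus

$$\sqrt{E_j}\le cZ_j,\qquad Z_j:=|z^*|+\sum_{i=0}^j\rho^{-i}|e_i|.$$

By (16), the right side of the error version of (10) has norm at most $c\rho^jZ_j$. Dividing that equation by $\rho^j\sum_l\beta_l$ gives

$$\rho^{-j}|\tilde z_j|\le\rho_1\sup_{i<j}\rho^{-i}|\tilde z_i|+cZ_j.$$

Because $\rho_1<1$ and $Z_j$ is nondecreasing, $|\tilde z_j|\le c\rho^jZ_j$.

Finally, Taylor's inequality in (9) gives

$$|e_j|\le\sqrt{nm}\,(a_j/2+2\delta/a_j).$$

During frame $j$ we have $|z(t)-z^*|\le|\tilde z_j|+a_j$. Summing the geometric series for the two choices of $a_j$ proves (12) and (13). The last assertion of (a) follows by taking $\gamma=1$.

### 3.4 Nested Traps

To prove the converse in a fixed dimension, we build a map that is hard for a finite time and repeat it at smaller scales.

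A *trap* of duration $J$ and ratio $s\in(0,1)$ consists of a quadratic form $F_0\in\mathcal F$, a seminorm $|\cdot|_\circ\le|\cdot|$, a radius $R_0>0$, a random function $\Pi$, and a bounded random point $\zeta$. They must have three properties.

- **(T1)** $F_0+\Pi\in\mathcal F$, and $\Pi(z)=0$ for $|z|_\circ\ge R_0$.
- **(T2)** The *core* $\{|z-\zeta|_\circ\le sR_0\}$ lies in $\{|z|_\circ\le R_0\}$. On a neighborhood of the core, $F_0+\Pi=F_0(\cdot-\zeta)+\text{const}$.
- **(T3)** Consider any strategy that obeys (I), has a seed independent of the trap, and queries the germ of $\Pi$ at no more than $\omega J+2$ given times in $[0,J)$. With probability at least $1/2$, all its queries miss the core.

**Lemma 1.** *If a trap exists, no controller attains a rate above $J^{-1}\log(\sqrt2/s)$.*

*Proof.* Take independent copies $(\Pi_i,\zeta_i)$. Starting from $x_0=0$, define

$$x_{i+1}=x_i+s^i\zeta_{i+1},\qquad F_{i+1}(z)=F_i(z)+s^{2i}\,\Pi_{i+1}\big(s^{-i}(z-x_i)\big).$$

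The closed sets $\mathcal C_i=\{|z-x_i|_\circ\le s^iR_0\}$ are nested, and $F_{i+1}=F_i$ outside $\mathcal C_i$. By induction, $F_i=F_0(\cdot-x_i)+\text{const}$ near $\mathcal C_i$.

Membership in $\mathcal F$ is a local curvature condition, invariant under these translations and scalings. Hence $F_i\in\mathcal F$, with minimizer $x_i$. The points $x_i$ are uniformly bounded. After rescaling the trap we may assume $|C^{-1}x_i|\le1$.

Fix $t$, let $\ell=\lfloor t/J\rfloor+1$, and count $z(t)$ as one more query. Consider an auxiliary run in which queries during $[(i-1)J,iJ)$ are answered from $F_i$.

Conditionally on the seed and the earlier traps, (T3) applies to stage $i$, because translation and scaling preserve (I). So, with probability at least $2^{-\ell}$, the queries of each stage $i\le\ell$ miss $\mathcal C_i$. On this event the auxiliary run is also the run on $F_\ell$. Therefore, on $F_\ell$,

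$$\mathbb E|z(t)-z^*|^2\ge R_0^2(s^2/2)^\ell.$$

The supremum over maps is at least this average, which proves the lemma. ∎

We use the spherical cap bound [23, Lemma 2.2]. If $\xi$ is uniform on the unit sphere of $\mathbb R^d$ and $|v|=1$, then

$$\mathbb P\{\langle\xi,v\rangle\ge b\}\le e^{-db^2/2},\qquad b\ge0.\tag{17}$$

We also fix a smooth radial cutoff $0\le\vartheta\le1$, equal to $1$ on the ball of radius $1/2$ and to $0$ outside the unit ball. Its gradient and the operator norm of its Hessian have dimension-free bounds.

### 3.5 A Trap for a Single Delay

Let $W_{kk}$ denote diagonal block $k$ of $W$.

**Lemma 2.** *If $\lambda$ is not excluded, then $\min\{\|W_{kk}\|,1\}\le c\,e^{-\lambda\tau_k}$ for every $k$, with an absolute constant $c$.*

*Proof.* Choose a unit vector $v\in\mathbb R^n$, supported on block $k$, with $v^TWv=\mu:=\|W_{kk}\|$. Write $x=v^Tz\in\mathbb R^m$. Take $|z|_\circ=|x|$, $R_0=1$, and

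$$F_0(z)=\tfrac12\langle z,W^{-1}z\rangle+\tfrac14|x|^2,\qquad\Pi(z)=-c_1\vartheta(x)\langle\xi,x\rangle.$$

Here $\xi$ is a uniformly distributed unit row vector. The absolute constant $c_1\in(0,1/8]$ is chosen so that $\|\nabla^2\Pi\|\le1/2$. This gives (T1).

The quadratic $F_0-c_1\langle\xi,x\rangle$ is minimized at $\zeta=c_1Wv\xi/(1+\mu/2)$. With $s=c_1\mu/(2+\mu)$ we have $v^T\zeta=2s\xi$. The core lies in $\{|x|\le3/8\}$, so (T2) holds.

Before time $\tau_k$, the value of $x$ at every query is independent of $\xi$. A query in the core has $x\neq0$ and $\langle x,\xi\rangle\ge\frac{\sqrt3}2|x|$. By (17), the probability that some query lies in the core is at most $(\omega\tau_k+2)e^{-3m/8}$. So (T3) holds with $J=\tau_k$ under (2).

If $\lambda$ is not excluded, Lemma 1 now gives $s\le\sqrt2e^{-\lambda\tau_k}$. Since $s\ge c_1\min\{\mu,1\}/3$, the claim follows. ∎

### 3.6 A Family of Gradients for All Delay Scales

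Define $T>0$ by

$$T^2=\min\Big\{\sum_k\kappa_k\tau_k^2:\ \operatorname{diag}(\kappa)\succeq W\Big\}.\tag{18}$$

**Lemma 3.** *Suppose that $\tau_{k+1}\ge r\tau_k$ for all $k<N$, where $r\ge2$. Let $0<\varepsilon\le1/4$ and $x=\lambda\tau_N\le1$. If*

$$(1-2\varepsilon)^2\lambda^2T^2>\eta:=e^x\Big(1+7x+\frac2{\varepsilon(r-1)}\Big),\tag{19}$$

*then $\lambda$ is excluded.*

The proof occupies this subsection and the next. Condition (19) persists when $\lambda$ is decreased slightly, so it suffices to exclude every rate above $\lambda$.

**Parameters.** Write $\bar p=1-2\varepsilon$. For small $\nu>0$, set

$$W_\nu=(W^{-1}+\nu I)^{-1},\qquad\chi=(1-2\nu)^{-1},$$

and define $T_\nu$ by (18) with $W_\nu$ in place of $W$. Since $W/(1+\nu\|W\|)\preceq W_\nu\preceq W$, we have $T_\nu\to T$ as $\nu\to0$. By (19), we can fix $\nu$ and $H$ such that

$$H_-:=\frac{\chi\eta}{2\lambda}<H<H_+:=\frac{\lambda\bar p^2T_\nu^2}2.$$

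Let $\kappa$ now be a minimizer for $T_\nu^2$. This semidefinite program is strictly feasible. Strong duality and complementary slackness give $X\succeq0$ with

$$\operatorname{tr}X_{kk}=\tau_k^2,\qquad(\operatorname{diag}(\kappa)-W_\nu)X=0.$$

The matrix $A=X^{1/2}$, with row blocks $A_k$, therefore satisfies

$$|A_k|=\tau_k,\qquad W_\nu A=\operatorname{diag}(\kappa)A.\tag{20}$$

**Gradients.** Let $p$ be the trapezoid of height one, supported on $[0,1-\varepsilon]$, whose two ramps have width $\varepsilon$. Put $p_k(v)=\tau_k^{-1}p(v/\tau_k)$, so that $\int p_k=\bar p$.

Let $J$ be a multiple of $\varepsilon\tau_1$, and let $\mathcal T=\{0,\varepsilon\tau_1,2\varepsilon\tau_1,\dots,J\}$. For $t\in\mathcal T$, define matrix-valued functions of $\sigma\in\mathbb R$ by

$$o_{t,k}(\sigma)=e^{-\lambda t}p_k(t-\sigma)A_k,\qquad g_t(\sigma)=o_t(\sigma)+\lambda\bar p\,e^{-\lambda\sigma}\mathbf 1_{[-\tau_N,t]}(\sigma)A,$$

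where $o_t$ has row blocks $o_{t,k}$. The formula defines $o_t$ for all real $t\ge0$. Also set

$$g_\infty(\sigma)=\lambda\bar p\,e^{-\lambda\sigma}\mathbf 1_{[-\tau_N,J]}(\sigma)A.$$

We regard these as arrays of $n$ rows in $L^2(\mathbb R;\mathbb R^n)$. There is a constant $\bar g$, independent of $J$, such that

$$|g_t|,\ |g_\infty|\le\bar g,\qquad|g_t-g_\infty|\le\bar g\,e^{-\lambda t}.\tag{21}$$

In the rest of the proof, $j\le t$ belong to $\mathcal T$, and $t'>t$ belongs to $\mathcal T\cup\{\infty\}$. We use the convention $e^{-\infty}=0$. Three properties are needed.

**Supports.** The function $g_j$ vanishes for $\sigma>j$. Block $k$ of $g_{t'}-g_t$ vanishes for $\sigma<t-(1-\varepsilon)\tau_k$.

**Correlation with the final gradient.** By (20),

$$\begin{aligned}\langle g_t-g_\infty,(W_\nu+\chi I)g_\infty\rangle&=\sum_k(\kappa_k+\chi)\tau_k^2\Big[\lambda\bar p\,e^{-\lambda t}\!\int p_k(t-\sigma)e^{-\lambda\sigma}d\sigma-\lambda^2\bar p^2\!\int_t^J e^{-2\lambda\sigma}d\sigma\Big]\\&\ge H_+e^{-2\lambda t},\end{aligned}\tag{22}$$

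because each bracket is at least $(\lambda\bar p^2-\lambda\bar p^2/2)e^{-2\lambda t}$.

**Correlation with earlier gradients.** We claim that

$$\chi\langle g_j,g_{t'}-g_t\rangle\ge-H_-\big(e^{-2\lambda t}-e^{-2\lambda t'}\big).\tag{23}$$

The indicator terms of $g_{t'}-g_t$ cancel for $\sigma\le t$. Hence $\langle g_j,g_{t'}-g_t\rangle=f(t')-f(t)$, where $f(t)=\langle g_j,o_t\rangle$ and $f(\infty)=0$.

Let $\varphi(v)=\int p(\sigma)p(\sigma+v)\,d\sigma$. For real $t\ge j$,

$$f(t)=e^{-\lambda(j+t)}\sum_k\tau_k\,\varphi\Big(\frac{t-j}{\tau_k}\Big)+\lambda\bar p\,e^{-2\lambda t}\sum_k\tau_k^2\int_{t-j}^\infty e^{\lambda v}p_k(v)\,dv.\tag{24}$$

We have $0\le\varphi\le1$. Also $|\varphi'|\le1$, since the positive and negative parts of $p'$ each have integral one. Moreover, $\varphi'(0)=0$, $\varphi'$ is $2/\varepsilon$-Lipschitz, and $\varphi'$ vanishes on $[1,\infty)$.

Fix $v\ge0$. In the sum below, bound the first term with $\tau_k>v$ by $1$, and each later term by $2v/(\varepsilon\tau_k)$. This gives

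$$\sum_k|\varphi'(v/\tau_k)|\le1+\frac2{\varepsilon(r-1)}.\tag{25}$$

This estimate is the reason no factor depending on $N$ is lost.

The function $f$ vanishes for $t-j\ge\tau_N$. For smaller $t-j$, differentiating (24) gives

$$-f'(t)\le e^{-2\lambda t}e^x\Big[\sum_k\Big|\varphi'\Big(\frac{t-j}{\tau_k}\Big)\Big|+2\lambda\sum_k\tau_k+2\lambda^2\sum_k\tau_k^2\Big]\le\eta\,e^{-2\lambda t}.$$

The last step uses (25), $\sum_k\tau_k\le2\tau_N$, $\sum_k\tau_k^2\le\frac43\tau_N^2$ and $x\le1$. Integrating from $t$ to $t'$ proves (23).

### 3.7 Hiding the Gradients from the Controller

The rows of all the $g_t$, including $g_\infty$, span a finite-dimensional space $\mathcal V$. For $m\ge2\dim\mathcal V$, embed $\mathcal V$ in $\mathbb R^m$ by a uniformly random linear isometry $U$. Applying $U$ to each row gives matrices $\hat g_t\in\mathbb R^{n\times m}$, which still satisfy (21)–(23). Define

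$$\ell_t(u)=\langle\hat g_t,u\rangle+He^{-2\lambda t},\qquad h=\max_{t\in\mathcal T\cup\{\infty\}}\ell_t,\qquad h^\chi(z)=\min_u\Big\{h(u)+\frac{|z-u|^2}{2\chi}\Big\}.$$

We use standard facts about the Moreau envelope $h^\chi$ [24]. It is convex and has a $1/\chi$-Lipschitz gradient. The minimizing point $u$ is unique, is continuous in $z$, and is characterized by $(z-u)/\chi\in\partial h(u)$. That subgradient equals $\nabla h^\chi(z)$.

The trap uses $|\cdot|_\circ=|\cdot|$ and

$$F_0(z)=\tfrac12\langle z,W_\nu^{-1}z\rangle,\qquad\Pi(z)=\vartheta(z/R_0)\,h^\chi(z),\qquad\zeta=-W_\nu\hat g_\infty.$$

**Property (T1).** We have $|\nabla h^\chi|\le\bar g$ and $|h^\chi(z)|\le c+\bar g|z|$, uniformly in $J$, $m$ and $U$. Hence, almost everywhere, $\nabla^2\Pi$ differs from $\vartheta(z/R_0)\nabla^2h^\chi$ by $O(1/R_0)$ in operator norm.

Choose $R_0$, independent of $J$, $m$ and $U$, so that this error is at most $\nu$. The $C^{1,1}$ function $\frac\nu2|z|^2+\Pi$ then has Hessian between $0$ and $(2\nu+1/\chi)I=I$. Thus $F_0+\Pi\in\mathcal F$.

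**Property (T2).** For $u=z-\chi\hat g_\infty$, (21) and (22) give

$$\ell_\infty(u)-\ell_t(u)\ge(H_+-H)e^{-2\lambda t}-\bar g\,e^{-\lambda t}|z-\zeta|.$$

Define $s$ by

$$sR_0=\frac{H_+-H}{2\bar g}\,e^{-\lambda J}.\tag{26}$$

Enlarge $R_0$, still independently of $J$, $m$ and $U$, so that $|\zeta|+sR_0<R_0/2$.

For $z$ near the core, $\ell_\infty$ is the only active piece at $u$. So $u$ is the minimizing point for $h^\chi(z)$, and $\nabla\Pi=\hat g_\infty=-W_\nu^{-1}\zeta$ there. This is (T2).

**Property (T3).** Assign each query the *slot* $t\in\mathcal T$ obtained by rounding its time upward. Consider a simulated run in which queries in slot $t$ are answered with

$$h_t=\max_{j\le t}\ell_j$$

in place of $h$.

By (I), block $k$ of a simulated query in slot $t$ depends only on the seed and on the $\hat g_j$ with

$$j<t-\tau_k+\varepsilon\tau_1\le t-(1-\varepsilon)\tau_k.$$

By the support property, each row in block $k$ of $g_{t'}-g_t$ is orthogonal to all rows of those $g_j$. Conditionally on those $\hat g_j$, its image under $U$ is uniform on a centered sphere in a subspace of dimension at least $m/2$.

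Apply (17) to every row, every query and every $t'>t$. Except with probability $c(\omega J+2)e^{-m/c}$, all simulated queries with $|z|\le R_0$ satisfy

$$\langle\hat g_{t'}-\hat g_t,z\rangle<(H-H_-)\big(e^{-2\lambda t}-e^{-2\lambda t'}\big)\qquad\text{for all }t'>t.\tag{27}$$

Here $c$ may depend on $J$, but not on $m$ or $\omega$. Under (2), with $m_0$ large enough, the exceptional probability is at most $1/2$.

Suppose (27) holds, and let $u$ be the minimizing point for $h_t^\chi(z)$. Then $u=z-\chi g$, where $g$ is a convex combination of the $\hat g_j$ with $j\le t$. By (23) and (27), for every $t'>t$,

$$\ell_t(u)-\ell_{t'}(u)=-\langle\hat g_{t'}-\hat g_t,z\rangle+\chi\langle g,\hat g_{t'}-\hat g_t\rangle+H\big(e^{-2\lambda t}-e^{-2\lambda t'}\big)>0.$$

So $h=h_t$ near $u$, and consequently $h^\chi=h_t^\chi$ near $z$. The piece $\ell_\infty$ is inactive at $u$, so $z$ is outside the core. Queries with $|z|>R_0$ also miss the core, and receive the zero germ in both runs.

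By induction over the queries, the true and simulated runs coincide. This proves (T3).

Finally, (26) shows that $J^{-1}\log(\sqrt2/s)\to\lambda$ as $J\to\infty$. Given any rate above $\lambda$, fix a sufficiently large $J$ and apply Lemma 1. This completes the proof of Lemma 3. ∎

### 3.8 Completion of the Proof

**Part (b).** The delays $\bar D/2$ are shorter than $D$, and $\Lambda(\bar D/2)=2\Lambda(\bar D)$. We may therefore assume $\tau_{k+1}\ge2\tau_k$ and prove the bound with $\Lambda(D)$. All constants in this part are absolute.

Let $\lambda$ be a rate that is not excluded, and put $x_k=\lambda\tau_k$. Call block $k$ *fast* if $x_k\le1/20$, and *slow* otherwise.

Halve the fast delays, and shorten all slow delays to the common value $1/(20\lambda)$. The rate $\lambda$ is still not excluded. Lemma 3 applies to the shortened delays with $r=2$, $\varepsilon=1/4$ and $\eta<10$, so their value of $T$ satisfies $\lambda^2T^2\le40$. Consequently there is $\kappa$ with $\operatorname{diag}(\kappa)\succeq W$ and

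$$\sum_{k\ \rm fast}\kappa_kx_k^2\le160,\qquad\|W_{kk}\|\le\kappa_k\le16000\quad(k\text{ slow}).$$

Lemma 2, applied to the unshortened delays, improves the second bound to $\|W_{kk}\|\le ce^{-x_k}$.

By the Cauchy–Schwarz inequality, a positive semidefinite block matrix $X$ satisfies $X\preceq\bigoplus_it_iX_{ii}$ whenever $t_i>0$ and $\sum_i1/t_i\le1$. Apply this to $W$. Give weight $2$ to the union of the fast blocks, and weight $80x_k$ to each slow block. These weights are admissible because $\sum_{\rm slow}1/x_k\le40$. We obtain

$$\Phi(\lambda/4)\le2\sum_{k\ \rm fast}\kappa_k\sinh^2(x_k/4)+c\sum_{k\ \rm slow}x_ke^{-x_k/2}\le c_2,$$

since the $x_k$ grow geometrically. Taking $c_2\ge1$ and using (5) gives $\lambda\le4\sqrt{c_2}\,\Lambda(D)$. This proves (b).

**Part (c).** Attainment follows from (a) with $\gamma=\Gamma$ large.

For exclusion, $W\succeq(\Gamma-1)I$ and $\Phi(\Lambda)=1$ give $\Lambda\tau_N\le(\Gamma-1)^{-1/2}$. Comparing (4) with (18),

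$$\Lambda T\le1\le\frac{\sinh(\Lambda\tau_N)}{\Lambda\tau_N}\,\Lambda T.$$

So $\Lambda T\to1$ as $\Gamma\to\infty$, uniformly in the remaining data.

Choose $\varepsilon\in(0,1/4]$ with $(1-2\varepsilon)(1+\epsilon_0)>1$. Take $\lambda=(1+\epsilon_0)\Lambda$ and $r=\Gamma$. As $\Gamma\to\infty$, we have $x\to0$ and $\eta\to1$ uniformly, so (19) holds for large $\Gamma$. Lemma 3 excludes $\lambda$, and hence every larger rate. This completes the proof of Theorem 1. ∎

## 4 Examples

The following examples evaluate the characteristic rate. Statements about the optimal rate refer to the many-input regime (2).

### 4.1 Equal Delays and Proportional Curvature Bounds

If all delays are equal and $\kappa=\lambda_{\max}(M^{-1}L)$, then

$$\Lambda=\frac1{D_n}\operatorname{artanh}\frac1{\sqrt\kappa}.$$

For large $\kappa$ this is asymptotic to $1/(D_n\sqrt\kappa)$, which agrees with one triple momentum step per delay. If $L=\kappa M$ and the delays are distinct, the same expression gives $\Lambda(\bar D)$ up to an absolute factor.

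As $\kappa\downarrow1$ the rate becomes unbounded, but only like $\log(1/(\kappa-1))/D_n$. Thus a small relative variation of the Hessian already limits the assignable rate. This does not conflict with a local analysis. The hard maps of Section 3.4 are exactly quadratic near their maximizers, but on neighborhoods that are not uniform over the class.

For the delays $D=(50,100)$ simulated in [1], and $L=3M$, one finds $\Lambda(D)>0.006$. With sufficiently fast sampling, Theorem 1(a) gives the global rate $0.0057$ on every map in this class. The local rate selected in [1] is $0.005$.

### 4.2 Comparison with Delay Equalization

Let $n=2$, $D_1<D_2$, $\mu\ge1$, and

$$M=I,\qquad L=2I+\mu\begin{pmatrix}1&1\\1&1\end{pmatrix}.$$

The curvature along each input is uncertain by an amount of order $\mu$. However,

$$W_{11}=\mu+1+\frac{\mu^2}{\mu+1},\qquad W_{22}=\frac{2\mu+1}{\mu+1}\le2.$$

Every feasible point in (4) has $\kappa_k\ge W_{kk}$, and $\kappa_k=2W_{kk}$ is feasible. Also $\Lambda D_2\le1$. Hence

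$$1/\Lambda\asymp D_1\sqrt\mu+D_2.$$

Lengthening the first delay to $D_2$ gives a time constant of order $D_2\sqrt\mu$, which is worse by an unbounded factor. The gain comes from the triangular coordinates, in which the fast input offsets the slow one along the stiff direction.

### 4.3 Interference between Distinct Input Delays

Let $D_i=2^i$ and $T_0\ge D_n$. Take diagonal bounds with $L_{ii}/M_{ii}=1+(T_0/D_i)^2$. Each channel by itself has optimal time constant of order $T_0$. For the complete system,

$$\sum_{i=1}^n\frac{T_0^2}{D_i^2}\sinh^2(\Lambda D_i)=1,\qquad\text{so}\qquad1/\Lambda\asymp T_0\sqrt n.$$

The bounds are diagonal, but the map may still couple the channels. That unknown coupling costs every controller a factor of order $\sqrt n$, although all channels operate simultaneously.

## 5 Conclusion

For strongly concave maps with known curvature bounds and known constant delays, the dimension-free optimal rate of sampled extremum seeking is $\Lambda(\bar D)$, up to an absolute factor. Under the separation assumptions of Theorem 1(c), it is asymptotically equal to $\Lambda(D)$. A linear feedback law driven by a gradient estimate achieves these rates. In the regime (2), stochastic perturbations, Hessian estimates and faster sampling can improve its worst-case rate by at most an absolute factor.

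**Future Directions:** The exact constant for arbitrary delays remains open, and we have not optimized $C_0$, $m_0$ or the transient constant in (12). The converse does not cover a few inputs sampled very quickly, or classes with a uniform bound on third derivatives. It would also be useful to find the analogue of (4) for time-varying delays and for actuators governed by diffusion equations.
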